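# CONVERGENCE OF ERROR-DRIVEN RANKING ALGORITHMS WITHOUT CONSTRAINT DEMOTION

Claude

*Autonomous unpublished manuscript*

**Abstract** — An *error-driven ranking algorithm* for Optimality Theory stores a ranking value for each of $n$ constraints and adjusts these values after each error. Tesar and Smolensky (1998) argued that it should demote constraints rather than promote them, because an error does not reveal which constraint deserves promotion. Magri (2012) showed that promotion is safe when it is *calibrated*, that is, outweighed by demotion. This paper asks whether demotion is needed at all, and shows that the answer depends on precision. I give a rule that never demotes and that, from null initial values, makes at most $n^4/2$ errors on any consistent data. It promotes one winner-preferring constraint per error, by one of $3n+2$ amounts. This number is optimal up to a constant factor: deterministic promotion-only rules with $o(n)$ amounts make superpolynomially many errors in the worst case. Demotion becomes indispensable when updates suffer multiplicative log-normal noise of fixed size. An adaptively chosen stream of consistent data then forces every promotion-only rule whose amounts span a polynomial range to make $2^{\Omega(\sqrt{n/\log n})}$ errors with probability at least $1/2$. The calibrated rule still makes only $n^{3+o(1)}$ with high probability.

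## 1. Introduction

**1.1. Promotion, demotion and the credit problem.** A grammar in Optimality Theory (OT; Prince and Smolensky 2004) is a ranking of $n$ constraints. An *error-driven ranking algorithm* (EDRA) represents its hypothesis by one number per constraint, and these numbers are all that it remembers. When it prefers a losing candidate to the intended winner, it can *demote* constraints that favor the loser or *promote* constraints that favor the winner.

Fikkert and de Hoop (2009) ask which of the two children do. Gnanadesikan (2004) and Bernhardt and Stemberger (1998) describe acquisition as promotion. The computational literature points the other way. An error shows that *every* loser-preferrer must be dominated, but only that *some* winner-preferrer must dominate. A learner that promotes therefore faces a *credit problem* (Dresher 1999). For this reason Tesar and Smolensky (1998) only demote, and they obtain a quadratic error bound. Boersma's (1997) Gradual Learning Algorithm both promotes and demotes, and it can fail to converge (Pater 2008).

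Magri (2012) reconciles the two operations through rule (1). Here $w$ counts the winner-preferrers, and $\ell$ counts the loser-preferrers that no winner-preferrer currently outranks.

(1) Lower each of those $\ell$ loser-preferrers by $1$. Raise each winner-preferrer by $\ell/(w+1)$.

The rule is *calibrated*: total demotion exceeds total promotion. He proves a cubic error bound. He also argues that calibration is necessary for efficiency among rules of this shape.

These results show how much promotion a demoting learner can tolerate. They leave open whether promotion can do the work by itself. I know of no earlier promotion-only rule that converges on all consistent data, and of no proof that such a rule is impossible.

**1.2. Summary of the main results.** Call a rule *promotion-only* if it raises winner-preferrers and leaves every other ranking value untouched. Table (2) lists the main results for such rules on consistent data.

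(2)

| Promotion-only rule | Worst-case number of errors | |
|---|---|---|
| deterministic and local, $n\ge5$ | infinite | Fact 1 |
| rule (9) below, with $3n+2$ amounts, from null values | at most $n^4/2$ | Theorem 1 |
| deterministic, with $B$ amounts | at least $(B+1)^{(n-1)/(4B)}-1$ | Theorem 2 |
| possibly randomized, with amounts in a polynomial range, executed with fixed relative noise | $2^{\Omega(\sqrt{n/\log n})}$ with probability at least $1/2$, on an adaptive stream | Theorem 3 |

*Locality*, defined in Section 3, is a property of all the rules just mentioned. Fact 1 thus explains why no simple variant of them works without demotion. Theorem 1 shows that the credit problem can nonetheless be solved efficiently. Its promotion amounts all lie within $2/n$ of $1$. By Theorem 2, any deterministic promotion-only rule whose amounts are exactly $1$ needs exponentially many errors. Theorem 3 shows that efficiency without demotion cannot survive even a small fixed imprecision. Theorem 4 shows that the calibrated rule (1) does survive it.

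**1.3. Implications for the theory of calibration.** Once arbitrary rules are admitted, efficiency requires no balance between promotion and demotion. It does require that the update record *which loser-preferrer caused the error*. A demoting rule records this automatically, by moving that constraint. A promotion-only rule facing a single winner-preferrer must record it in the size of the promotion. It therefore needs about as many distinguishable amounts as there are constraints.

**1.4. Implications for modeling acquisition.** I do not offer the rule of Theorem 1 as a model of the child. It shows that the credit problem alone is not an argument against promotion-only learning. Theorems 3 and 4 supply such an argument, from the additional premise that ranking values are adjusted imprecisely. Like the convergence theory it builds on, the argument concerns worst-case data. It makes no claim about random sampling or about special constraint sets.

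**1.5. Relation to earlier work.** The bound on demerits in Section 4 adapts Tesar and Smolensky's invariant, and the analysis of rule (1) under noise extends Magri's (2012) argument about the sum of the ranking values. Storing information in cells that can only increase goes back to Rivest and Shamir (1982). The lower bounds use an adversary whose answers each exclude few targets, as in Angluin (1990). Theorem 3 combines this with two standard tools: moment matching for Gaussian mixtures (see Cai and Low 2011) and the derivation of centerpoints from Helly's theorem (see Matoušek 2002).

Magri (2016) studies corrupted data and noisy evaluation, which differ from the noisy updates considered here. Magri and Storme (2020) study calibration on variable data, which I set aside.

## 2. Error-driven ranking algorithms

**2.1. Data.** The constraints are $C_1,\dots,C_n$, with $n\ge3$. A datum is an *elementary ranking condition* (ERC; Prince 2002), written $\langle W;L\rangle$. The disjoint nonempty sets $W$ and $L$ index its winner-preferrers and loser-preferrers. The remaining constraints are *even*. I write $\langle k;j\rangle$ when $W=\{k\}$ and $L=\{j\}$.

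A ranking *satisfies* an ERC if it places some winner-preferrer above all loser-preferrers. A set of ERCs is displayed as the rows of an *ERC matrix*. The matrix is *consistent* if some ranking satisfies every row. I fix one such *target* ranking and write $\mathrm{rk}(i)$ for the position of $C_i$ in it, the top position being $1$.

**2.2. Re-ranking rules.** The learner's state is a *ranking vector* $\boldsymbol\theta\in\mathbb R^n$. As in Magri (2012), the ERC $\langle W;L\rangle$ is an *error* at $\boldsymbol\theta$ when (3) holds.

(3) $\quad\max_{k\in W}\theta_k\ \le\ \max_{j\in L}\theta_j$

A *re-ranking rule* assigns an updated vector to every ranking vector and every error at that vector. The EDRA reads a stream of rows from a matrix and applies the rule at each error. It has no clock and no other storage. Rules are deterministic until Section 6, and the initial vector is null unless stated otherwise.

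(4) A rule is *promotion-only* if each update raises at least one winner-preferrer, lowers none, and changes no other constraint.

The positive increments that such a rule uses are its *amounts*. A rule *converges* if every stream from a consistent matrix causes finitely many errors. A family of rules, one for each $n$, is *efficient* if the number of errors is bounded by a polynomial in $n$.

## 3. The challenge of learning without demotion

**3.1. Local rules do not converge.** Call a rule *local* if its update is determined by the entries and ranking values of the non-even constraints, listed from left to right without their indices. Such a rule may break ties by position, and its amounts may be arbitrary functions of the listed values. Rule (1), the Gradual Learning Algorithm's rule and Tesar and Smolensky's rule are all local.

Matrix (5) is consistent with $C_2\gg C_3\gg C_5\gg C_1\gg C_4$.

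(5)

| | $C_1$ | $C_2$ | $C_3$ | $C_4$ | $C_5$ |
|---|---|---|---|---|---|
| row 1 | W | W | | | L |
| row 2 | | | W | W | L |
| row 3 | L | | | | W |
| row 4 | | | | L | W |

Take a local promotion-only rule, and suppose that $\theta_1=\theta_3$ and $\theta_2=\theta_4$, as is true initially.

If $\max(\theta_1,\theta_2)\le\theta_5$, feed row 1 and then row 2. Both are errors, and locality forces the same update on the two pairs. The two equalities are thus restored.

Otherwise $\theta_1>\theta_5$ or $\theta_4=\theta_2>\theta_5$, so row 3 or row 4 is an error. Feeding it changes only $\theta_5$, and the equalities again hold. The errors therefore never end.

FACT 1. *No deterministic local promotion-only rule converges on the consistent matrix (5) from null initial values.* ■

**3.2. Convergence by exhaustive search.** A rule that looks at all the ranking values can converge. Number the rankings from $0$ to $n!-1$, and let $H=\max_i\theta_i$.

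(6) Raise by $1$ the winner-preferrer placed highest by ranking number $\lfloor H/n\rfloor \bmod n!$.

Let the target have number $t$, and suppose that $H$ reaches $tn$. I claim that from then on $\theta_i\le tn+n-\mathrm{rk}(i)$ for all $i$. While this holds, $H<(t+1)n$, so (6) consults the target. The promoted constraint $C_k$ then outranks every loser-preferrer in the target. By (3), some loser-preferrer $C_j$ has $\theta_j\ge\theta_k$. Hence
$$\theta_k+1\le tn+n-\mathrm{rk}(j)+1\le tn+n-\mathrm{rk}(k),$$
which proves the claim. So $H<n\cdot n!$ always holds, while each error adds $1$ to the sum of the ranking values.

FACT 2. *The promotion-only rule (6) converges after at most $n^2\cdot n!$ errors.* ■

**3.3. Summary.** Promotion-only rules of the familiar kind diverge, and exhaustive search converges with a factorial bound. The next Section obtains a polynomial bound.

## 4. Promotion alone suffices for efficient convergence

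**4.1. The idea.** Let the constraints climb through integer *levels*. Each carries a number of *demerits*, and credit always goes to a winner-preferrer with the fewest. It will turn out that whenever a new top level is opened, one loser-preferrer, the *culprit*, provably deserves another demerit.

The culprit cannot be touched at that moment. Its demerit must wait until it is next promoted, and the ranking vector must remember the debt meanwhile. With unlimited precision, the promoted constraint could carry the list of all debts in its low digits. With linearly many amounts, there is room for about one name.

The way out is that a constraint that has not yet paid its debt has not moved. Whatever is written in its ranking value is therefore intact. Each culprit can thus hold the name of the previous culprit, so that the debts form a linked list.

**4.2. The re-ranking rule.** Let $g=1/(n(n+1))$. Every integer multiple of $g$ has a unique representation (7).

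(7) $\quad\theta_i=b_i-\dfrac{d_i}{n}-\dfrac{q_i}{n(n+1)},\qquad b_i\in\mathbb Z,\quad d_i\in\{0,\dots,n-1\},\quad q_i\in\{0,\dots,n\}$

I call $b_i=\lceil\theta_i\rceil$ the *level* of $C_i$, $d_i$ its *demerits* and $q_i$ its *note*. A note is the index of a constraint, or $0$ for none. Let $H$ now denote the highest occupied level, and let $q$ be the note of the first constraint on that level. The *trail* is read off the ranking vector by (8).

(8) Start with $i=q$ and $h=H-1$. As long as $i\ne0$ and $b_i=h$, add $C_i$ to the trail, then replace $i$ by $q_i$ and $h$ by $h-1$.

The rule is (9). All its conditions refer to the vector before the update, and ties go to the lowest index.

(9)
- a. Let $C_k$ be a winner-preferrer with the fewest demerits. Let $C_j$ be a loser-preferrer with the largest ranking value.
- b. Increase $b_k$ by $1$.
- c. If $C_k$ is on the trail, increase $d_k$ by $1$.
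- d. If $C_k$ is on level $H$, set $q_k=j$. Otherwise set $q_k=q$.

If some ranking value is not a multiple of $g$, or if (9c) would give $d_k=n$, let the rule raise the first winner-preferrer by $1$ instead. Neither case arises in the runs analyzed in this Section.

Only $\theta_k$ changes, and it increases by $1-sg$ for an integer $s$ with $-n\le s\le2n+1$. So (9) is promotion-only. It has at most $3n+2$ amounts, all within $2/n$ of $1$.

For an example, take $n=3$ and the rows $\mathbf a=\langle\{1,2\};3\rangle$ and $\mathbf b=\langle3;1\rangle$. A complete run is given in (10), in units of $g=1/12$.

(10)
$$(0,0,0)\xrightarrow{\mathbf a}(9,0,0)\xrightarrow{\mathbf b}(9,0,5)\xrightarrow{\mathbf b}(9,0,19)\xrightarrow{\mathbf a}(19,0,19)$$
$$\xrightarrow{\mathbf a}(19,11,19)\xrightarrow{\mathbf a}(19,23,19)\xrightarrow{\mathbf b}(19,23,31)\xrightarrow{\mathbf a}(19,35,31)$$

The learner first gives the credit for $\mathbf a$ to $C_1$, wrongly. At the third update, $C_3$ overtakes $C_1$ and names it in its note. At the fourth, $C_1$ is on the trail and receives a demerit. From then on the credit goes to $C_2$.

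**4.3. The trail lists the most recent culprits.** Consider a run on a consistent matrix from any *integer* initial vector. All demerits and notes start at $0$. Let $H_0$ be the initial top level.

Call an update an *opening* if $C_k$ is on the top level $h$, so that it creates level $h+1$. By (3), $\theta_j\ge\theta_k$, so $C_j$ is on level $h$ as well. Call $C_j$ the *culprit of level $h$* and write $c_h=j$. Put $c_{H_0-1}=0$.

A constraint reaches the top level either by opening it or by copying its note. Hence every constraint on the top level $H$ has note $c_{H-1}$. In particular, the culprit of level $h$ has note $c_{h-1}$ when it is named. Every promotion raises a level, so a culprit that is still on its level has not changed since it was named. Following the notes as in (8) therefore gives Fact 3.

FACT 3. *The trail consists of the culprits of levels $H-1,H-2,\dots$, in that order. It stops just before the first of them that has left its level, or after the culprit of level $H_0$. It is empty if $H=H_0$.* ■

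**4.4. Every demerit is deserved.** I show by induction on the updates that $d_i\le\mathrm{rk}(i)-1$ for every $i$.

Consider first an opening with culprit $C_j$. The constraints $C_j$ and $C_k$ share a level and $\theta_j\ge\theta_k$. By (7), $d_j\le d_k$. Consistency provides a winner-preferrer $C_i$ with $\mathrm{rk}(i)<\mathrm{rk}(j)$, and (9a) gives $d_k\le d_i$. Hence (11) holds.

(11) $\quad d_j\le d_k\le d_i\le\mathrm{rk}(i)-1\le\mathrm{rk}(j)-2$

Demerits increase only through (9c). By Fact 3, the constraint concerned is a culprit that has not changed since it was named. It still satisfies the outer inequality of (11), so one more demerit preserves the invariant.

FACT 4. *At all times $d_i\le\mathrm{rk}(i)-1$ for every $i$. Hence clause (9c) applies at most $\frac12n(n-1)$ times.* ■

**4.5. Efficient convergence.** Consider a stretch of updates in which (9c) never applies. No constraint on the trail moves during the stretch. By Fact 3, each opening then lengthens the trail by one, and every other update leaves it as it is. The members of the trail occupy distinct levels below the top, so there are at most $n-1$ of them. The stretch therefore contains at most $n-1$ openings.

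An update to which (9c) applies is not an opening, since the trail lies below the top level. By Fact 4, these updates cut the run into at most $\frac12n(n-1)+1$ stretches. This gives (12).

(12) $\quad H-H_0\le(n-1)\left(\tfrac12n(n-1)+1\right)$

Each error raises exactly one constraint by one level. The number of errors is thus
$$\sum_i(b_i-\theta_i^{\rm init})\le\sum_i(H_0-\theta_i^{\rm init})+n(H-H_0).$$
With $y=n(n-1)$, the last term is at most $y^2/2+y\le(y+1)^2/2\le n^4/2$. This proves the first main result.

THEOREM 1. *Rule (9) is promotion-only and has at most $3n+2$ amounts, all within $2/n$ of $1$. On any stream from a consistent ERC matrix, starting from an integer vector $\boldsymbol\theta^{\rm init}$, it makes at most*
$$\frac{n^4}{2}+\sum_{i=1}^n\Big(\max_k\theta_k^{\rm init}-\theta_i^{\rm init}\Big)$$
*errors. From null initial values, it makes at most $n^4/2$ errors.* ■

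The general bound covers the usual initial state, with markedness above faithfulness. From the null vector, every ranking value is a multiple of $g$ between $0$ and $n^3$. It therefore takes $O(\log n)$ bits, as it does for a demotion-only learner.

**4.6. Summary.** The top level cannot rise $n$ times unless some constraint receives a demerit. Demerits are always deserved, so their number is at most quadratic. The top level is therefore bounded, and so is the number of errors.

## 5. Linearly many amounts are necessary for efficient convergence

Rule (9) depends on tiny differences between its amounts. This Section shows that every efficient deterministic promotion-only rule needs about as many different amounts.

**5.1. Resolution.** The relevant quantity can be defined for any rule, whether or not it demotes.

(13) A rule has *resolution at most $B$* if, for every $\boldsymbol\theta$ and $k$, the errors $\langle k;j\rangle$ yield at most $B$ different updated vectors as $j$ varies.

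A promotion-only rule with $B$ amounts has resolution at most $B$, because only $C_k$ can move. Rule (1) has resolution $n-1$.

The lower bounds share one argument. Draw a consistent matrix at random. Without looking at it, construct a *reference sequence* of ranking vectors from the given initial vector. Call a step of this sequence *available* if some row of the matrix is an error that produces that step. If each step is unavailable with probability at most $\delta$ and $T\delta<1$, then for some matrix the first $T$ steps are all available.

FACT 5. *If each step of a reference sequence is unavailable with probability at most $\delta$, then some stream from one of the matrices causes at least $1/\delta-1$ errors.* ■

**5.2. Many credit problems at once.** Let $m=\lfloor(n-1)/2\rfloor$. Form $m$ disjoint pairs among $C_1,\dots,C_{n-1}$, and declare one member of each pair *low* by tossing a fair coin. The matrix has the rows in (14).

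(14)
- a. $\langle P;n\rangle$, for each pair $P$;
- b. $\langle n;j\rangle$, for each low constraint $C_j$.

It is satisfied by placing the low constraints below $C_n$ and the others above. Matrix (5) is an instance.

Define the reference step from $\boldsymbol\theta$ as follows. If some row (14a) is an error, update by the first such row. This step is always available.

Otherwise every pair has a member $C_j$ with $\theta_j>\theta_n$. Select one from each pair. The $m$ corresponding errors $\langle n;j\rangle$ yield at most $B$ vectors, so at least $\lceil m/B\rceil$ of them yield the same vector. Step to that vector. The step is unavailable only if none of those $\lceil m/B\rceil$ constraints is low. They lie in different pairs, so Fact 5 applies with $\delta=2^{-\lceil m/B\rceil}$.

**5.3. Locating the threshold.** Larger matrices give a better bound when $B$ is large. Put $N=n-1$. For $Z\subseteq\{1,\dots,N\}$, let $\mathbf A_Z$ have the rows in (15).

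(15)
- a. $\langle V;n\rangle$, for each $V\subseteq\{1,\dots,N\}$ that meets $Z$;
- b. $\langle n;j\rangle$, for each $j\le N$ outside $Z$.

This matrix is satisfied by placing the constraints in $Z$ above $C_n$ and the rest below. Put each index into $Z$ independently with probability $\rho=(B+1)^{-1/2}$. Given $\boldsymbol\theta$, define $U$ and $V$ by (16).

(16) $\quad U=\{i\le N:\theta_i>\theta_n\},\qquad V=\{i\le N:\theta_i\le\theta_n\}$

If $|U|>N/2$, then at least $N/(2B)$ of the errors $\langle n;j\rangle$ with $j\in U$ yield the same vector. Step to that vector. The step is unavailable only if all those indices lie in $Z$, which has probability at most $\rho^{N/(2B)}$.

If $|U|\le N/2$, update by the error $\langle V;n\rangle$. The step is unavailable only if $V$ misses $Z$, which has probability at most $e^{-\rho N/2}$. This is again at most $\rho^{N/(2B)}$, because
$$\rho B=1/\rho-\rho\ge1/\rho-1\ge\ln(1/\rho).$$
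Fact 5 thus applies with $\delta=(B+1)^{-N/(4B)}$. The two constructions together prove the second main result.

THEOREM 2. *Consider any deterministic rule of resolution at most $B$, in particular any promotion-only rule with $B$ amounts, and any initial vector.*

*(a) Some stream from a consistent matrix with at most $n-1$ rows, each with one L and at most two W's, causes at least $2^{\lceil m/B\rceil}-1$ errors, where $m=\lfloor(n-1)/2\rfloor$.*

*(b) Some stream from a consistent matrix causes at least $(B+1)^{(n-1)/(4B)}-1$ errors.* ■

**5.4. Summary.** The bound in (b) is superpolynomial whenever $B=o(n)$. It is $2^{\Omega(\sqrt n)}$ for $B\le\sqrt n$, and $n^{\Omega(n/B)}$ for larger such $B$. Together with Theorem 1, this shows that the least number of amounts of an efficient deterministic promotion-only rule is $\Theta(n)$.

## 6. Demotion is necessary when updates are imprecise

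**6.1. Imprecise execution.** Suppose that the learner cannot move a ranking value by exactly the amount it intends. Fix $\sigma\in(0,1]$.

(17) A rule is executed with *imprecision $\sigma$* if each requested change of a ranking value is multiplied by its own independent factor $e^{\sigma G}$, where $G$ is standard Gaussian.

For instance, $\sigma=0.01$ gives relative errors of about one percent. Promotions remain promotions, and untouched constraints remain untouched.

Rules may now be randomized, and I assume them measurable. They still read the ranking vector exactly. A stream may be *adaptive*: each row can be chosen, possibly at random, in view of the run so far, but not of future noise or coin tosses.

A promotion-only rule has *range $D$* if its requested amounts lie in an interval $[a,Da]$ with $a>0$. On a logarithmic scale, this interval is covered by $J$ bins of width $\sigma$, where $J$ is given by (18).

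(18) $\quad J=1+\lfloor(\ln D)/\sigma\rfloor$

Informally, $J$ counts the amounts that remain distinguishable.

**6.2. Promotion-only rules lose efficiency.** Theorem 2 does not apply directly. Two amounts in one bin can still be told apart with a small advantage, and such advantages could accumulate over polynomially many errors. The adversary needs to make the advantage far smaller.

It does so by choosing the loser-preferrer at random. A blurred distribution of amounts is determined, up to an error of $2^{-r}$, by its first $r$ moments within each bin. Suppose that more than $Jr^2$ constraints lie above $C_n$. Helly's theorem then gives one list of moments that the adversary can produce whichever $r$ of those constraints it is forbidden to use. The update therefore reveals almost nothing about the forbidden set. Appendices A.1 and A.2 give the details.

THEOREM 3. *Let a promotion-only rule of range $D$, possibly randomized, be executed with imprecision $\sigma$. Suppose that*
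$$r=\Big\lfloor\sqrt{(n-1)/(2J)}\Big\rfloor\ge2 .$$
*From any initial vector, some adaptive stream from a consistent matrix causes at least $2^{r-1}$ errors with probability at least $1/2$. For fixed $\sigma$ and $D$ polynomial in $n$, this number is $2^{\Omega(\sqrt{n/\log n})}$.* ■

**6.3. Calibrated rules remain efficient.** Noise does not hide which constraint was demoted, and the calibrated rule keeps nearly its cubic bound. Rule (9), for its part, tolerates noise that is small compared with the grid spacing $g$. Appendices A.3 and A.4 prove these two claims.

THEOREM 4. *Start from null values, with any adaptive stream from a consistent matrix. Each of the following holds with probability $1-o(1)$ as $n\to\infty$, uniformly over matrices and streams.*

*(a) Executed with any imprecision $\sigma\le1$, the calibrated rule (1) makes at most $n^3e^{4\sqrt{\ln n}}=n^{3+o(1)}$ errors.*

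*(b) Executed with imprecision $\sigma=1/(n^2\ln n)$, a rounded version of rule (9), which is promotion-only and has $J=O(n\log n)$, makes at most $n^4/2$ errors.* ■

**6.4. Summary.** Under fixed imprecision, the calibrated rule is efficient and no promotion-only rule of polynomial range is. The threshold of Section 5 also reappears, up to logarithmic factors. Efficient promotion-only learning is impossible with $J=o(n/\log^2n)$ distinguishable amounts, and it is achieved by a rule with $J=O(n\log n)$.

## 7. Conclusion

The credit problem has been the standard reason for holding that an OT learner must demote. Theorem 1 shows that the problem can be solved with polynomially many errors by a learner that stores only its ranking values and only ever raises winner-preferrers. Theorems 2 and 3 show what any such solution costs: the size of a promotion must come close to naming the constraint that caused the error. Demotion conveys the same information without any need for precision. This is why the calibrated rule withstands imprecise updates.

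Three questions remain open. I do not know whether the quartic bound can be lowered while keeping linearly many amounts. The matrices used for Theorem 2(b) and Theorem 3 can have exponentially many rows, unlike those of Theorem 2(a), and smaller ones might suffice. Finally, I do not know what promotion alone can achieve with few amounts when the data are sampled independently.

## Appendix

**A.1. Blurred amounts are nearly determined by a few moments.** Fix $r\ge2$. Each $\alpha\in[a,Da]$ has a unique representation
$$\frac{\ln(\alpha/a)}{\sigma}=k-\tfrac12+x,\qquad k\in\{1,\dots,J\},\quad x\in[-\tfrac12,\tfrac12).$$
For a random requested amount $\alpha$, define its *signature* by (19).

(19) $\quad f(\alpha)=\Big(\mathbb E\big[x^s\,\mathbf 1\{k=h\}\big]\Big)_{1\le h\le J,\ 0\le s<r}\in\mathbb R^{Jr}$

The signature of a mixture of distributions is the corresponding convex combination of signatures. The coordinates with $s=0$ sum to $1$, so all signatures lie in an affine space of dimension $Jr-1$.

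FACT 6. *If two random requested amounts have the same signature, the laws of the executed amounts are within total variation distance $2^{-r}$.* ■

*Proof.* The bijection $z\mapsto\ln(z/a)/\sigma$ turns the executed amount into $k-\frac12+x+G$. This variable has density $y\mapsto\mathbb E\,\varphi(y-k+\frac12-x)$, where $\varphi$ is the standard Gaussian density. The Hermite polynomials $\mathrm{He}_s$ satisfy
$$\varphi(u-x)=\varphi(u)\sum_{s\ge0}\frac{x^s}{s!}\mathrm{He}_s(u),\qquad\int\mathrm{He}_s\,\mathrm{He}_{s'}\,\varphi=s!\,\mathbf 1\{s=s'\}.$$
By the Cauchy–Schwarz inequality, the part of this expansion with $s\ge r$ has $L^1$ norm at most
$$\Big(\sum_{s\ge r}\frac{x^{2s}}{s!}\Big)^{1/2}\le2^{-r}\Big(\sum_{s\ge2}\frac1{s!}\Big)^{1/2}\le2^{-r}.$$
The expectation of the part with $s<r$ depends only on the signature. The two densities thus differ by at most $2\cdot2^{-r}$ in $L^1$. Total variation distance is half of the $L^1$ distance. □

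**A.2. Proof of Theorem 3.** I use Helly's theorem: a finite family of convex sets in a real affine space of dimension $d$ has a common point whenever every subfamily of at most $d+1$ sets does.

Take the matrices $\mathbf A_Z$ of (15), with $Z$ now uniform among the $r$-element subsets of $\{1,\dots,N\}$. For every $\boldsymbol\theta$, I define a random reference step that does not depend on $Z$, and a way of imitating it with rows of $\mathbf A_Z$. Let $U$ and $V$ be as in (16).

*Case 1: $|U|\le N/2$.* The reference step is the imprecise update by the error $\langle V;n\rangle$. The imitation feeds that same ERC. This is possible unless $Z\subseteq U$, an event of probability at most $(|U|/N)^r\le2^{-r}$.

*Case 2: $|U|>N/2$.* By the choice of $r$, we have $|U|>Jr^2$. For $j\in U$, the ERC $\langle n;j\rangle$ is an error and its update changes only $\theta_n$. Let $f_j$ be the signature of the amount requested. For each $r$-element set $Z$, put
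$$K_Z=\operatorname{conv}\{f_j:j\in U\setminus Z\}.$$
Any $Jr$ of the sets $Z$ cover at most $Jr^2<|U|$ indices, so the corresponding sets $K_Z$ share some point $f_j$. By Helly's theorem, there is a point $f^*$ that lies in every $K_Z$.

The reference step updates by $\langle n;j\rangle$, with $j$ drawn from a distribution on $U$ whose mean signature is $f^*$. The imitation draws $j$ from a distribution on $U\setminus Z$ whose mean signature is also $f^*$. It thus feeds a row of $\mathbf A_Z$ that is an error. By Fact 6, the two laws of the next ranking vector are within total variation distance $2^{-r}$. Taking the lexicographically least $f^*$ and the lexicographically least distributions makes all these choices measurable in $\boldsymbol\theta$.

*Coupling.* Let $\Theta_0,\Theta_1,\dots$ be the Markov chain of reference steps. Its law does not depend on $Z$. Define $e(\boldsymbol\theta,Z)$ to be $\mathbf 1\{Z\subseteq U\}$ in Case 1 and $2^{-r}$ in Case 2. For every $\boldsymbol\theta$, its average over $Z$ is at most $2^{-r}$.

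For fixed $Z$, couple the imitating run with the reference chain, using a maximal coupling at each step for as long as they agree. Say that the imitation *fails* when they disagree or when the row needed in Case 1 is missing. If that row is missing, the stream continues arbitrarily. The probability of failure within $T$ steps is at most
$$\sum_{t<T}\mathbb E\,e(\Theta_t,Z).$$
The average of this sum over $Z$ is at most $T2^{-r}$. Take $T=2^{r-1}$. For some $Z$, the imitation then survives $T$ steps with probability at least $1/2$, and each of those steps is an error. □

**A.3. Proof of Theorem 4(a).** A noise factor $e^{\sigma G}$ has mean $\mu\ge1$ and variance at most $e(e-1)<5$. Put
$$X=e^{4\sqrt{\ln n}},\qquad A=n^2X,\qquad T=\lceil nA\rceil.$$
A factor exceeds $X$ with probability at most $n^{-8}$. The first $T$ errors use at most $nT$ factors. With probability $1-o(1)$, none of these exceeds $X$.

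On that event, $\theta_i\ge-(\mathrm{rk}(i)-1)X$ holds for all $i$ during the first $T$ errors, by induction. Indeed, $C_i$ is demoted only when its value is at least that of every winner-preferrer. One of these outranks it in the target, so $\theta_i\ge-(\mathrm{rk}(i)-2)X$ before the demotion. Summing over $i$ gives (20).

(20) $\quad\sum_i\theta_i\ge-A/2$

At a given error, put $\lambda=\ell/(w+1)$, so that $1/n\le\lambda\le n$. Conditional on the past and the current row, the change in $\sum_i\theta_i$ has mean
$$\mu(w\lambda-\ell)=-\mu\lambda\le-\lambda.$$
Its conditional variance is at most
$$5(w\lambda^2+\ell)\le5\lambda(\ell+w+1)\le5(n+1)\lambda.$$

Stop when the sum of the $\lambda$'s first reaches $A$, or when the errors end. This takes at most $T$ errors. Let $M$ be the sum, up to that time, of the changes minus their conditional means. These are martingale differences, so $\mathbb EM^2\le5(n+1)(A+n)$.

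If the run has $T$ errors, the sum of the $\lambda$'s does reach $A$. At the stopping time, $\sum_i\theta_i\le M-A$, and (20) then forces $M\ge A/2$. By Chebyshev's inequality, this has probability at most $20(n+1)(A+n)/A^2=o(1)$. So with probability $1-o(1)$ there are at most $T-1\le n^3X$ errors. □

**A.4. Proof of Theorem 4(b).** Let $n\ge4$. The rounded rule first rounds each ranking value to the nearest multiple of $g$, with halves rounded up. Rounding is monotone, so an error at the actual vector is also an error at the rounded vector. The rule applies (9) to the rounded vector. It then requests the amount that would take the actual value of the promoted constraint to the value that (9) prescribes.

The requested amounts lie within $3/n$ of $1$. Hence $\ln D=O(1/n)$ and $J=O(n\log n)$.

If $|\sigma G|<g/8$, the executed amount misses the requested one by at most $2|e^{\sigma G}-1|\le4|\sigma G|<g/2$. The next rounding then recovers the prescribed value. Since $g/(8\sigma)\ge(\ln n)/16$, this condition fails at a given update with probability at most $2e^{-(\ln n)^2/512}$.

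With probability $1-o(1)$, it fails at none of the first $\lfloor n^4/2\rfloor$ updates. The rounded vectors then form an exact run of rule (9). By Theorem 1, that run cannot contain a further error. □
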